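\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsfonts,amsmath}

\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\be}{\mathbf e}
\newcommand{\bx}{\mathbf x}
\newcommand{\zero}{\mathbf 0}
\newcommand{\calo}{{\mathcal O}}
\newcommand{\blambda}{{\boldsymbol \lambda}}
\newcommand{\bomega}{{\boldsymbol \omega}}
\newcommand{\bbeta}{{\boldsymbol \beta}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1. }}{\ \rule{0.5em}{0.5em}\par\medskip}

\begin{document}

\title{Counting the eigenvalues of generic rectangular multiparameter
eigenvalue problems by linear algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rectangular multiparameter eigenvalue problem asks for the points at which a complex
$(n+k-1)\times n$ matrix polynomial in $k$ variables has rank below $n$.
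Hochstenbach, Ko\v{s}ir, and Plestenjak proved that a generic problem of degree $d$ has
exactly $d^k\binom{n+k-1}{k}$ eigenvalues, none of them at infinity. Their argument rests on the
degree of a determinantal variety and on B\'ezout's theorem.
We give a short self-contained proof, which also shows that the eigenvalues of a generic problem are simple.
It compares two estimates for the corank of a Macaulay matrix: a lower bound that comes from counting
monomials, and an upper bound for one problem whose equations are products of linear forms.
No intersection theory, Nullstellensatz, Bertini--Sard theorem, or continuation of solutions is needed.

\medskip
\noindent{\bf Keywords:} Rectangular multiparameter eigenvalue problem, number of eigenvalues,
Macaulay matrix, discriminant
\end{abstract}

\section{Introduction}
A polynomial \emph{rectangular multiparameter eigenvalue problem} (RMEP) of degree $d$ in $k$ parameters is an equation
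\begin{equation}\label{eq:rmep}
M(\blambda)\,\bx:=\Big(\sum_{|\bomega|\le d}\blambda^{\bomega}A_{\bomega}\Big)\,\bx=\zero,
\qquad A_{\bomega}\in\C^{(n+k-1)\times n},
\end{equation}
where $n,k,d\ge1$, $\blambda^\bomega=\lambda_1^{\omega_1}\cdots\lambda_k^{\omega_k}$, and
$|\bomega|=\omega_1+\cdots+\omega_k$. A single tall matrix polynomial thus takes the place of the $k$ square
pencils of the standard multiparameter eigenvalue problem \cite{Atkinson}. Let
\[
M^h(\lambda_0,\blambda)=\sum_{|\bomega|\le d}\lambda_0^{d-|\bomega|}\blambda^{\bomega}A_{\bomega}
\]
be the homogenization of $M$. A point $[\lambda_0:\cdots:\lambda_k]\in\PP^k(\C)$ is an \emph{eigenvalue}
if $M^h(\lambda_0,\blambda)\,\bx=\zero$ for some \emph{eigenvector} $\bx\ne\zero$. It is \emph{finite} if
$\lambda_0\ne0$, in which case we take $\lambda_0=1$ and recover \eqref{eq:rmep}. A finite eigenvalue is
(algebraically) \emph{simple} if the Jacobian of the $n\times n$ minors of $M(\blambda)$ has rank $k$ there;
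see \cite[Sec.~2.2]{PV}. A statement holds for a \emph{generic} RMEP if it holds outside the zero set of
some nonzero polynomial in the entries of the $A_\bomega$.

The number of eigenvalues of a generic RMEP is
\begin{equation}\label{eq:N}
N:=d^k\binom{n+k-1}{k}.
\end{equation}
For $d=1$, Borcea, Shapiro, and Shapiro \cite[Lemma~1]{BSS} deduced this from the degree of the variety of
rank-deficient matrices \cite[Prop.~2.15]{BV}. The general case, including the absence of infinite eigenvalues,
is due to Hochstenbach, Ko\v{s}ir, and Plestenjak \cite[Thm.~3]{HKP}, who intersect that variety with the image
of $M^h$ and apply B\'ezout's theorem. Their result is the one quoted for the number of eigenvalues in the recent
work of Plestenjak and Vermeersch \cite{PV} on homotopy methods.

Formula \eqref{eq:N} can also be read off from several general theorems. One is the Thom--Porteous formula,
which Lagauw, Kayser, and De Moor \cite{LKD} apply to RMEPs from model reduction. Another is the
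multihomogeneous B\'ezout theorem on $\PP^k\times\PP^{n-1}$ \cite{MS,SW}. A third is Hilbert's theorem on the degree
of a projective variety, of which Khovanskii \cite{Kho} gives elementary proofs. These derivations are brief
because the quoted theorem does the counting. A direct proof is possible by following the solutions of a start
system along a homotopy, but one must then show that generic paths neither collide nor diverge; see \cite{SW},
and Borovik and Breiding \cite{BB} for a short treatment of the underlying theorem by Gr\"obner bases.

In this paper we prove \cite[Thm.~3]{HKP} in full, for all $n$, $k$, and $d$, without any of these results.
We study the coranks $c_t$ of the Macaulay matrices of \eqref{eq:rmep}. A count of monomials shows that,
for \emph{every} RMEP, $c_t\ge N$ for infinitely many $t$ (Lemma~\ref{lem:lower}). For \emph{one} explicit RMEP,
$c_t\le N$ for all large $t$ (Lemma~\ref{lem:upper}). A nonzero minor carries the second bound over to a generic
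problem, and the two bounds together reduce that problem to one univariate polynomial of degree $N$
(Theorem~\ref{thm:main}).

The ingredients are classical. Counting monomials to count solutions goes back to B\'ezout (see \cite{Pen})
and Hilbert, and \cite{Kho} is the work closest to ours in spirit. We need only a crude one-sided estimate, of the
kind studied in much sharper form by Fr\"oberg \cite{Fro}. Products of linear forms are the usual start systems
of multihomogeneous homotopies \cite{MS,SW}, and inequality \eqref{eq:split} is a standard fact about Hilbert
functions. Testing a minor on a special system is a device of Macaulay \cite{Mac}, and the univariate description
that we reach is known from the shape lemma \cite{GM}. Telen, Mourrain, and Van Barel \cite{TMV} obtain
normal forms from Macaulay matrices with the number of solutions as an input. What we contribute is a
combination of these ideas in which that number comes out of the two estimates alone.

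{\bf Outline.} Section~\ref{sec:idea} illustrates the reduction on a small problem. The two estimates are proved in
Section~\ref{sec:mac} and the theorem in Section~\ref{sec:poly}. Section~\ref{sec:concl} compares the
proof with the other approaches.

{\bf Notation.} We put $m=n+k-1$, and $N$ always stands for \eqref{eq:N}. Boldface letters are vectors or tuples,
$\be_j$ is the $j$th unit vector, and $\langle g_1,\dots,g_r\rangle$ is the ideal generated by $g_1,\dots,g_r$.
For spaces of polynomials $U$ and $V$, we write $UV$ for the span of the products $uv$ with $u\in U$, $v\in V$.

\section{From rectangular MEP to univariate polynomial}\label{sec:idea}
The following example shows the form to which we will bring a generic problem.

\begin{example}\label{ex:small}\rm
We take the linear RMEP of \cite[Ex.~1]{HKP}, for which $N=3$, and look for eigenvectors $\bx=[x_1,\,1]^T$:
\[
\begin{bmatrix}f_1\\f_2\\f_3\end{bmatrix}:=
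\begin{bmatrix}
1+\lambda_1+4\lambda_2 & 2+3\lambda_1+\lambda_2\\
3+5\lambda_1+\lambda_2 & 4+\lambda_1+3\lambda_2\\
3+\lambda_1+4\lambda_2 & 1+4\lambda_1+\lambda_2
\end{bmatrix}
\begin{bmatrix}x_1\\1\end{bmatrix}=\zero.
\]
We solve $f_3-f_1=0$ for $x_1$, then $4f_2-f_1=0$ for $\lambda_2$, and insert both in $f_2=0$.
This gives the equivalent system
\[
x_1=\tfrac12(1-\lambda_1),\qquad
\lambda_2=\tfrac1{22}(19\lambda_1^2-10\lambda_1-39),\qquad
19\lambda_1^3-33\lambda_1^2-57\lambda_1+31=0.
\]
Modulo the equations, every polynomial in $\lambda_1,\lambda_2,x_1$ is therefore a unique linear combination of
$1,\lambda_1,\lambda_1^2$, and each of the three roots of the cubic determines one eigenvalue.
\end{example}

For a generic RMEP we will obtain the same reduction to $1,\lambda_1,\dots,\lambda_1^{N-1}$.
Its existence will come from the upper bound of the next section, and its uniqueness from the lower bound.

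\section{Macaulay matrices of rectangular MEPs}\label{sec:mac}
Let $F_1,\dots,F_m$ be the entries of $M^h(\lambda_0,\blambda)\,\bx$. They lie in $S_{d,1}$, where $S_{a,b}$ is the
space of \emph{forms of bidegree} $(a,b)$, that is, of polynomials that are homogeneous of degree $a$ in
$\lambda_0,\dots,\lambda_k$ and of degree $b$ in $x_1,\dots,x_n$.
Setting $\lambda_0=x_n=1$ turns them into polynomials $f_1,\dots,f_m$ in
\[
R=\C[\lambda_1,\dots,\lambda_k,x_1,\dots,x_{n-1}].
\]
The same substitution identifies $S_{dt,t}$ with the space $R_t\subset R$ of polynomials of degree at most $dt$ in
$\blambda$ and at most $t$ in $x_1,\dots,x_{n-1}$. For $t\ge0$ we have $R_1R_t=R_{t+1}$, and
\begin{equation}\label{eq:dim}
\dim R_t=\binom{dt+k}{k}\binom{t+n-1}{n-1}=N\,\frac{t^m}{m!}+\calo(t^{m-1})\qquad(t\to\infty).
\end{equation}
With $R_{-1}=\{0\}$, we define
\[
I_t=f_1R_{t-1}+\cdots+f_mR_{t-1}\subseteq R_t,\qquad c_t=\dim(R_t/I_t).
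\]
Thus $I_t$ is the range of a Macaulay matrix and $c_t$ is its corank. The spaces $I_t$ increase with $t$, and their
union is the ideal $I=\langle f_1,\dots,f_m\rangle$. Under the identification above, $I_t$ corresponds to
$S_{dt,t}\cap\langle F_1,\dots,F_m\rangle$.

\subsection{Lower bound}

\begin{lemma}\label{lem:lower}
For every RMEP \eqref{eq:rmep} there are infinitely many $t$ with $c_t\ge N$.
\end{lemma}

\begin{proof}
Choose a complement $U_t$ of $I_t$ in $R_t$, so that $R_t=U_t+\sum_i f_iR_{t-1}$. By induction on $t$,
\[
R_t=\sum_{|\bbeta|\le t}f_1^{\beta_1}\cdots f_m^{\beta_m}\,U_{t-|\bbeta|},
\qquad\text{hence}\qquad
\dim R_t\le\sum_{|\bbeta|\le t}c_{t-|\bbeta|}.
\]
Suppose that $c_s\le N-1$ for all $s\ge s_0$. The last sum has $\binom{t+m}{m}$ terms. Only $\calo(t^{m-1})$ of them
have $t-|\bbeta|<s_0$, and these terms are bounded independently of $t$. Therefore
$\dim R_t\le(N-1)\,t^m/m!+\calo(t^{m-1})$, which contradicts \eqref{eq:dim}.
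\end{proof}

\subsection{Upper bound for products of linear forms}
For $\tau\in\C$ we introduce the linear forms
\[
p(\tau)=\lambda_1+\lambda_2\tau+\cdots+\lambda_k\tau^{k-1}+\lambda_0\tau^k,\qquad
q(\tau)=x_1+x_2\tau+\cdots+x_n\tau^{n-1}.
\]
We pick $md$ distinct prime numbers $\tau_{ij}$ and let $M_*$ be the RMEP with the equations
\begin{equation}\label{eq:model}
F_i=p(\tau_{i1})\cdots p(\tau_{id})\,q(i),\qquad i=1,\dots,m.
\end{equation}

\begin{lemma}\label{lem:upper}
The problem $M_*$ has the following properties:
\begin{enumerate}\itemsep=0mm
\item[a)] $f_1,\dots,f_m$ have $N$ common zeros with pairwise distinct values of $\lambda_1$;
\item[b)] $c_t\le N$ for all $t>m$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{selection} $(g_1,\dots,g_m)$ is a choice of one linear factor $g_i$ from each product $F_i$ in \eqref{eq:model}.
We call it \emph{balanced} if it consists of $k$ factors of type $p$ and $n-1$ factors of type $q$.
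There are $\binom mk d^k=N$ balanced selections.

For a), we set $\lambda_0=x_n=1$, so that $p$ and $q$ are arbitrary monic polynomials in $\tau$ of degrees $k$ and $n-1$.
The equations $g_1=\cdots=g_m=0$ of a balanced selection prescribe the roots of $p$ and $q$, and so determine a
common zero of $f_1,\dots,f_m$. Its coordinate $\lambda_1=p(0)$ is $(-1)^k$ times the product of the $k$ selected
primes, and this product determines the selection.

For b), let $c_{a,b}(J)$ denote the codimension of $J\cap S_{a,b}$ in $S_{a,b}$, where $J$ is an ideal generated by forms.
If $g$ and $h$ are forms and $g\in S_{a',b'}$ with $a'\le a$, $b'\le b$, then
\begin{equation}\label{eq:split}
c_{a,b}(J+\langle gh\rangle)\le c_{a,b}(J+\langle g\rangle)+c_{a-a',\,b-b'}(J+\langle h\rangle).
\end{equation}
Indeed, let $U$ and $U'$ be complements whose dimensions are the two terms on the right. Modulo $J$, an element
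of $S_{a,b}$ can be written as $u+gv$ with $u\in U$, and $v$ can be written as $u'+hv'$ with $u'\in U'$.
Hence $U+gU'$ spans $S_{a,b}$ modulo $J+\langle gh\rangle$.

We use \eqref{eq:split} to split off the factors of $F_1,\dots,F_m$ one at a time. This yields
\[
c_t=c_{dt,t}(\langle F_1,\dots,F_m\rangle)\le\sum_{\text{selections}}c_{a,b}(\langle g_1,\dots,g_m\rangle),
\]
where $(a,b)$ depends on the selection. Each $F_i$ lowers the bidegree by at most $(d,1)$, so
$a\ge d(t-m)\ge1$ and $b\ge t-m\ge1$.

Since Vandermonde matrices with distinct nodes are nonsingular, up to $k+1$ distinct forms of type $p$ are linearly
independent, and so are up to $n$ distinct forms of type $q$. An unbalanced selection contains at least $k+1$ forms
of type $p$ or at least $n$ of type $q$. Its ideal then contains all of $\lambda_0,\dots,\lambda_k$ or all of
$x_1,\dots,x_n$, and it contributes $0$ to the sum. After a linear change of each group of variables, the ideal of a
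balanced selection is $\langle\lambda_1,\dots,\lambda_k,x_1,\dots,x_{n-1}\rangle$. The only monomial of $S_{a,b}$
outside this ideal is $\lambda_0^ax_n^b$, so the selection contributes $1$. The sum is therefore $N$.
\end{proof}

\begin{example}\rm
For $n=k=d=2$ we may take
\[
F_1=p(2)\,p(3)\,q(1),\qquad F_2=p(5)\,p(7)\,q(2),\qquad F_3=p(11)\,p(13)\,q(3).
\]
Of the $27$ selections, $N=12$ are balanced. The selection $(p(2),p(5),q(3))$ gives $p=(\tau-2)(\tau-5)$ and
$q=\tau-3$, that is, the eigenvalue $\blambda=(10,-7)$ with the eigenvector $\bx=[-3,\,1]^T$.
\end{example}

\section{Polynomial rectangular MEPs}\label{sec:poly}
We can now prove \cite[Thm.~3]{HKP}. We include the simplicity of the eigenvalues, so that the count is valid both
with and without multiplicities.

\begin{theorem}\label{thm:main}
Let $n,k,d\ge1$. For generic matrices $A_\bomega\in\C^{(n+k-1)\times n}$, $|\bomega|\le d$, the number of distinct
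eigenvalues of \eqref{eq:rmep} is exactly $d^k\binom{n+k-1}{k}$, and each of them is finite and simple.
\end{theorem}

\begin{proof}
Let $W={\rm span}\{1,\lambda_1,\dots,\lambda_1^{N-1}\}$ and fix $t=m+N$. Then $W\subseteq R_{t-1}$ and $\lambda_1^N\in R_t$.

\smallskip
\emph{1) The generic set.}
For $M_*$ we have $W\cap I_t=\{0\}$, since a nonzero element of $W$ cannot vanish at the $N$ points of
Lemma~\ref{lem:upper}a). Together with Lemma~\ref{lem:upper}b), this shows that $M_*$ satisfies
\begin{equation}\label{eq:span}
R_t=W+I_t.
\end{equation}
For an arbitrary $M$, condition \eqref{eq:span} says that the linear map
\[
W\times (R_{t-1})^{\oplus m}\to R_t,\qquad (w,h_1,\dots,h_m)\mapsto w+h_1f_1+\cdots+h_mf_m,
\]
is onto. In monomial bases, the entries of its matrix are polynomials in the coefficients of $M$.
Let $\delta(M)$ be a minor of order $\dim R_t$ with $\delta(M_*)\ne0$.
Whenever $\delta(M)\ne0$, condition \eqref{eq:span} holds. Solving for $\lambda_1^N$ by Cramer's rule with the columns
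of this minor, we get a monic polynomial
\[
\chi(\lambda_1)=\lambda_1^N-w\in I,\qquad w\in W,
\]
such that the coefficients of $\delta(M)\,\chi$ are polynomials in those of $M$. So is the discriminant $\rho(M)$ of
$\delta(M)\,\chi$. For $M_*$, the polynomial $\chi$ has $N$ distinct roots by Lemma~\ref{lem:upper}a), hence
$\rho(M_*)\ne0$. Thus $\delta\rho$ is a nonzero polynomial. From now on, $M$ is any RMEP with $\delta(M)\rho(M)\ne0$.

\smallskip
\emph{2) All eigenvalues are finite.}
By \eqref{eq:span}, $R_t=R_{t-1}+I_t$. In homogeneous terms this reads
\[
S_{dt,t}\subseteq\langle\lambda_0^dx_n,F_1,\dots,F_m\rangle.
\]
At an eigenvalue and its eigenvector, all $F_i$ vanish, but some monomial $\lambda_i^{dt}x_j^t$ does not.
Hence $\lambda_0x_n\ne0$. The eigenvalues are therefore finite, and they are precisely the $\blambda$-parts of the
common zeros of $f_1,\dots,f_m$.

\smallskip
\emph{3) There are $N$ eigenvalues.}
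If $R_s=W+I_s$ for some $s\ge t$, then
\[
R_{s+1}=R_1W+R_1I_s\subseteq R_t+I_{s+1}=W+I_{s+1}.
\]
So $R_s=W+I_s$ for all $s\ge t$. If a nonzero element of $W$ belonged to $I$, it would belong to $I_s$ for all large $s$.
This would give $c_s\le N-1$ for all large $s$, contrary to Lemma~\ref{lem:lower}. Hence $R=W\oplus I$,
and since $\chi\in I$,
\[
R/I\cong\C[\lambda_1]/\langle\chi\rangle.
\]
A common zero of $f_1,\dots,f_m$ is the same as a $\C$-algebra homomorphism $R/I\to\C$. The coordinate $\lambda_1$
is thus a bijection from the common zeros to the roots of $\chi$. As $\rho(M)\ne0$, there are $N$ distinct roots,
and by 2) there are exactly $N$ eigenvalues.

\smallskip
\emph{4) The eigenvalues are simple.}
The ideal $I$ contains $\chi(\lambda_1)$ and, for each of the other $m-1$ variables $z$ of $R$, a polynomial
$z-w_z$ with $w_z\in W$. At a common zero, the gradients of these $m$ polynomials are linearly independent, because
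$\chi'(\lambda_1)\ne0$, and they are linear combinations of the gradients of $f_1,\dots,f_m$.
So the $m\times m$ Jacobian of $f_1,\dots,f_m$,
\begin{equation}\label{eq:jac}
\big[\,(\partial_1M)\bx\ \ \cdots\ \ (\partial_kM)\bx\ \ \ M\be_1\ \ \cdots\ \ M\be_{n-1}\,\big],
\qquad \partial_i=\partial/\partial\lambda_i,
\end{equation}
is nonsingular there. Keep the eigenvector $\bx$ fixed. Since $x_n=1$, the $n\times n$ minors of $M$ are the
coordinates of $M\be_1\wedge\cdots\wedge M\be_{n-1}\wedge M\bx$. At the eigenvalue we have $M\bx=\zero$, so the partial
derivatives of this vector are $M\be_1\wedge\cdots\wedge M\be_{n-1}\wedge(\partial_iM)\bx$ for $i=1,\dots,k$.
They are linearly independent because \eqref{eq:jac} is nonsingular.
\end{proof}

We remark that the proof remains valid over any algebraically closed field. In \eqref{eq:model}, one replaces the
arguments $1,\dots,m$ of $q$ by distinct elements of the field, and the primes by distinct elements whose products
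over different $k$-element subsets differ. Such elements exist because the field is infinite.

\section{Conclusions}\label{sec:concl}
We have derived the number of eigenvalues of a generic polynomial RMEP from two dimension estimates.
Table~\ref{tab:compare} lists what this proof and the other approaches require.

\begin{table}[htb!]
\centering
\caption{Tools behind the count \eqref{eq:N} for a generic RMEP.}\label{tab:compare}
\vspace{1mm}
{\footnotesize
\begin{tabular}{p{48mm}p{98mm}}\hline\rule{0pt}{2.3ex}%
Approach & Tools \\ \hline\rule{0pt}{2.3ex}%
Determinantal variety \cite{HKP} & Codimension and degree of that variety, B\'ezout's theorem for projective varieties,
the linear case \\[1mm]
General root counts \cite{Kho,LKD,MS} & Hilbert's degree theorem, the Thom--Porteous formula, or the multihomogeneous
B\'ezout theorem, with a general position argument \\[1mm]
Homotopy \cite{BB,SW} & A start system, the implicit function theorem, a proper variety containing all singular problems,
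connectedness of its complement, control of paths at infinity \\[1mm]
Theorem~\ref{thm:main} & Counting monomials, Vandermonde matrices, Cramer's rule, the discriminant of a univariate
polynomial \\ \hline
\end{tabular}}
\end{table}

The saving has two sources. Lemma~\ref{lem:lower} holds for every problem, so we never need to know that the
equations meet properly or what relations they satisfy. Moreover, the conditions that pass from $M_*$ to a generic problem
are just the nonvanishing of one minor and one discriminant, so no solution has to be followed from one problem to another.
The construction is meant as a proof only: the degree $t=m+N$ and the power basis of $W$ were chosen for brevity,
and for computation we refer to the methods of \cite{HKP,PV}.

\end{document}
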